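\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Exact Fixed-Time Consensus Tracking on Leader-Rooted Switching Digraphs with Gain Nearly Linear in the Network Size: A One-Sided Time-Based Generator Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies fixed-time consensus tracking for integrator chains of any order $m$, with bounded matched disturbances and a bounded unknown leader input. The directed graph may switch arbitrarily, provided that it is rooted at the leader at almost every instant. The followers share a clock, know an upper bound $N$ on their number, and measure the relative states of their neighbors without noise. Firstly, a static protocol without observers or messages is designed, under which the tracking error is exactly zero after a preassigned time, from every initial state. It uses a bounded time-based generator, a relay of any amplitude above the total perturbation bound, and a one-sided term of growth exponent $\beta$ and gain $O(N\log^m N)$. Every $\beta>2$ works with a periodic, piecewise polynomial generator. Every $\beta>1$ works if the switching instants of the generator may accumulate at a known initial time. Secondly, for a fixed relay amplitude and deadline, a gain of order $N$ is proved necessary for every scheme whose input is bounded in terms of one scalar sliding variable per link, even with memory and communication. In this class the proposed gain is optimal up to the logarithmic factor, and the optimal order is exactly $N$ on a sufficiently large fixed ball of initial errors. If the input is bounded in terms of the full relative states, a gain of order $N^{1/m}$ is still necessary.
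\end{abstract}

\section{Introduction}
In consensus tracking, a group of followers has to reproduce the motion of a leader that only some of them can sense. Fixed-time control \cite{Polyakov} requires this to happen before a deadline that does not depend on the initial states. Fixed-time protocols for single integrators on switching networks are given in \cite{Gomez,AldanaDyn}, and double integrators on a fixed digraph are treated in \cite{Zuo15}.

For agents of order two or more, the usual method is to estimate the leader by a distributed observer and then to track the estimate \cite{Fu,Zuo20}. Recent observers give exact finite-time estimation from scalar messages on fixed undirected graphs \cite{AldanaLeader}, and fixed-time output regulation on digraphs under denial-of-service attacks, for a leader without unknown input \cite{CaoDoS}. All these observers exchange internal variables.

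A second method uses time-dependent gains. The prescribed-time designs in \cite{Song,Wang} are exact, but their gains diverge at the deadline. The motion-planning protocol in \cite{Liu} covers undisturbed double integrators on directed, possibly switching graphs, with sampling instants that accumulate at the deadline. Exact designs with bounded gains are known for a single plant \cite{Orlov,DingPDF,DingSHM} and for communicating estimators \cite{AldanaMod}. Time-based generators with bounded gains were applied to practical consensus in \cite{Ning}.

The starting point here is the work of Chen, Zhao, Wen, Shi and Yu \cite{Chen}. Their Theorem 5 treats disturbed double integrators and a leader with unknown input, on a fixed graph with a spanning tree. It combines a generator-based observer, tuned with an eigenvalue of a graph matrix, and a sliding mode controller. Each stage multiplies a Lyapunov function by a small fixed factor, so the error guaranteed at the deadline grows with the initial error.

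This paper makes three contributions. Firstly, Theorem 5 of \cite{Chen} is strengthened in Theorem \ref{t:main}. The error at the deadline is exactly zero for all initial states, while the generator remains bounded. The order is arbitrary, the input gains are uncertain, the leader-rooted digraph may switch without dwell time, and no observer or communication is used. The price is a superlinear term, which cannot be avoided (Remark \ref{r:nec}), and the use of individual relative measurements in place of their sum. A common clock is assumed, as in \cite{Chen}. Secondly, the network enters the design only through a size bound $N$, and the gain is $O(N\log^mN)$. Thirdly, Theorem \ref{t:low} shows that this gain is optimal up to the logarithmic factor among schemes bounded through one scalar sliding variable per link. It also shows that no scheme whose input is bounded by a fixed function of the relative states works for all network sizes. The present author knows of no earlier publication with either the upper or the lower bound.

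Several tools are borrowed. Following the extreme agent of a signum protocol is standard for single integrators; see \cite{Cortes06,Frances,Usevitch}. Relays on a relative sliding variable appear in \cite{CaoRen}, and one-sided flows are familiar from max-consensus \cite{Cortes08}. The scaling by the time to go follows \cite{Song}, and Lemma \ref{l:path} is a crude form of a bound of Few \cite{Few}. Predicted-state coordinates and deadbeat control are classical. The new step in the design is to push all errors into one simplicial cone by one-sided feedback, and then to remove the generators of the cone one at a time. The new step in the lower bound is a switching rule that limits the total control effort available to the group.

Section \ref{s2} gives the preliminaries. Section \ref{s3} analyzes the two stages of the protocol, combines them, and proves the lower bound. Section \ref{s4} contains two analytical examples, and Section \ref{s5} concludes.

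\section{Mathematical preliminaries}\label{s2}
\subsection{Notations}
The maximum norm and its induced matrix norm are written $\|\cdot\|$. An order $m\ge1$ and an exponent $\beta>1$ are fixed, and
\[
\psi(s)=s+s^\beta,\qquad s\ge0 .
\]
For a scalar signal $e$ and $\tau>0$, put $\be=[e,\dot e,\dots,e^{(m-1)}]^T$ and $\|\be\|_\tau=\max_{0\le l<m}\tau^l|e^{(l)}|$. The relation $a\lesssim b$ means that $a$ is at most $b$ times a constant depending only on $m$ and $\beta$.

The following fact is used repeatedly. If $f$ is the maximum of finitely many absolutely continuous functions $f_i$, then $f$ is absolutely continuous and, for almost every $t$,
\begin{equation}\label{e:max}
\dot f(t)=\dot f_i(t)\quad\text{for every $i$ with } f_i(t)=f(t).
\end{equation}
Indeed, all these functions are differentiable at almost every $t$, and $f-f_i$ has a minimum at $t$.

\subsection{Graph Theory}
The digraph $\mathcal G(t)$ has nodes $0,1,\dots,n$, where $0$ is the leader. An edge from $j$ to $i$ means that follower $i$ measures its state relative to agent $j$. The set of such $j$ is $\mathcal N_i(t)$.
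\begin{assumption}\label{a1}
The number of followers satisfies $n\le N$ for a known $N$. The map $t\mapsto\mathcal G(t)$ is measurable, and for almost every $t$ there is a directed path in $\mathcal G(t)$ from the leader to each follower.
\end{assumption}

\subsection{Time-Based Generator}
A generator is a pair of functions of time, $c(t)\in\mathbb R^m$ and $\chi(t)\in\{-1,0,1\}$. The vector $c$ is specified through the linear form $\sigma=c(t)^T\be$. Two building blocks are used.

\subsubsection{Terminal stage}
On an interval $[t_f-r_0,t_f)$, let $r=t_f-t$ and
\begin{equation}\label{e:term}
\sigma=\Big(r\frac{d}{dt}+m+1\Big)^{m-1}e,\qquad \chi=0 .
\end{equation}
This $\sigma$ is a combination of the terms $r^le^{(l)}$, $l<m$, with constant coefficients.

\subsubsection{Cycle}
A cycle with slot length $\tau$ occupies an interval $[t_c,t_c+2m\tau)$. Let $\theta=(t-t_c)/\tau$, and let a prime denote $d/d\theta$. For $k=0,\dots,m-1$ define
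\begin{equation}\label{e:z}
L_k(\theta)=\prod_{0\le l<m,\ l\ne k}\frac{\theta-m-l}{k-l},\qquad
z_k=\sum_{l=0}^{m-1}(-1)^lL_k^{(l)}(\theta)\,\tau^{m-1-l}e^{(m-1-l)} .
\end{equation}
The $L_k$ are the Lagrange polynomials of the nodes $m,\dots,2m-1$. Slot $j$ is the interval $j\le\theta<j+1$. Its first half is called active and its second half idle. The generator is
\begin{equation}\label{e:cycle}
\begin{array}{lll}
\text{slot } k: & \sigma=(-1)^kz_k, & \chi=1 \text{ on the active half},\\
\text{slot } m+k: & \sigma=z_k, & \chi=-(-1)^k \text{ on the active half},
\end{array}
\end{equation}
with $\chi=0$ on every idle half.

The derivative of the sum in \eqref{e:z} telescopes. Moreover, $(-1)^kL_k>0$ for $\theta<m$, and $L_k>0$ on slot $m+k$. Hence
\begin{equation}\label{e:zdot}
z_k'=L_k\,\tau^me^{(m)},\qquad \sigma'=|L_k|\,\tau^me^{(m)}\ \text{ on slots $k$ and $m+k$}.
\end{equation}
There are $\gamma_0,\gamma_1>0$, depending only on $m$, such that $|L_k|\le\gamma_1$ on $[0,2m]$ and $|L_k|\ge\gamma_0$ on the closed active halves of slots $k$ and $m+k$. The $L_k$ form a basis of the polynomials of degree less than $m$, so the matrix $[L_k^{(l)}(\theta)]$ is invertible for every $\theta$. By compactness,
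\begin{equation}\label{e:equiv}
\|\be\|_\tau\lesssim\max_k|z_k|\lesssim\|\be\|_\tau,\qquad 0\le\theta\le2m .
\end{equation}
If $\tau,r_0\le T$, then $c(t)$ is bounded in both blocks by a constant depending only on $m$ and $T$.

\subsection{Problem Description}
The leader and the followers obey
\begin{equation}\label{e:sys}
x_0^{(m)}=u_0,\qquad x_i^{(m)}=g_i(t)u_i+d_i,\quad i=1,\dots,n .
\end{equation}
The signals $u_0,d_i,g_i$ are measurable and unknown, with known bounds $|u_0|\le u_{\max}$, $|d_i|\le d_{\max}$ and $1\le g_i\le\bar g$. The model of \cite{Chen} is the case $m=2$, $g_i=1$. Put $\Delta=u_{\max}+d_{\max}$ and $e_i=x_i-x_0$, so that $\be_0=0$.
\begin{definition}
A protocol achieves exact tracking with deadline $T$ from the time $t_0$ if, for all initial states at $t_0$, all admissible $u_0,d_i,g_i$ and all graph signals satisfying Assumption \ref{a1}, every solution extends to $[t_0,\infty)$ and satisfies $\be_i(t)=0$ for all $i$ and all $t\ge t_0+T$.
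\end{definition}

\section{Main Results}\label{s3}
Assumption \ref{a1} is in force in the first three subsections.

\subsection{Distributed Sliding Mode Control in the Terminal Stage}
Let $\sigma_i=c(t)^T\be_i$. Follower $i$ does not know $\sigma_i$, but it measures $\sigma_i-\sigma_j=c(t)^T(\bx_i-\bx_j)$ for $j\in\mathcal N_i(t)$. At all times its input is
\begin{equation}\label{e:u}
u_i=-\rho\,\sgn\Big(\sum_{j\in\mathcal N_i(t)}(\sigma_i-\sigma_j)\Big)+\kappa\,\chi\,\psi(G_i),\qquad
G_i=\max_{j\in\mathcal N_i(t)\cup\{i\}}\chi\,(\sigma_j-\sigma_i)\ge0,
\end{equation}
where $\rho>\Delta$ and $\kappa>0$. The second term is one-sided. It can only raise the input when $\chi=1$, and only lower it when $\chi=-1$.

A solution is a locally absolutely continuous state that satisfies \eqref{e:sys} and \eqref{e:u} almost everywhere, where $\sgn(0)$ may take any value in $[-1,1]$. This includes all Filippov solutions. For a bounded measurable generator, the right-hand side is measurable in time, locally bounded, and upper semicontinuous in the state with compact convex values. Thus solutions exist locally and can be continued while they remain bounded \cite[\S7]{Filippov}. With $W=\bar g\rho+\Delta$, one has almost everywhere
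\begin{equation}\label{e:acc}
|e_i^{(m)}|\le W\ \text{ if }\chi=0,\qquad \chi\,e_i^{(m)}\ge\kappa\psi(G_i)-W\ \text{ if }\chi=\pm1 .
\end{equation}
Define $M^\pm=\max_{0\le i\le n}(\pm\sigma_i)$. Both are nonnegative because $\sigma_0=0$.

\begin{lemma}\label{l:ext}
For almost every $t$ with $M^\pm(t)>0$, some follower $i$ satisfies $\pm\sigma_i=M^\pm$ and $\pm e_i^{(m)}\le-(\rho-\Delta)$.
\end{lemma}
\begin{proof}
By symmetry, consider $M^+$. The set of maximizers does not contain the leader, so some maximizer $i$ has a neighbor outside this set. For this $i$ the sum in \eqref{e:u} is positive. The term $\chi\psi(G_i)$ is nonpositive, since $G_i=0$ if $\chi=1$. Hence $u_i\le-\rho$ and $e_i^{(m)}\le-\rho+\Delta$.
\end{proof}

\begin{theorem}\label{t:term}
Let $\varepsilon=2(\rho-\Delta)/[(m+2)^{m-1}(m+2)!]$. No solution escapes to infinity during a terminal stage. If
\begin{equation}\label{e:small}
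r^{\,l-m}|e_i^{(l)}|<\varepsilon\qquad\text{for all $i$ and all $l<m$}
\end{equation}
at some instant of the stage, then $\be_i(t_f)=0$ for all $i$. If all errors vanish at some instant, they vanish for the rest of the stage.
\end{theorem}
\begin{proof}
Escape is excluded by \eqref{e:acc}. Omit the index $i$ for the moment, and put $\eta_l=r^{\,l-m}e^{(l)}$ and $\mathcal D=r\frac d{dt}+1$. Direct differentiation gives
\begin{equation}\label{e:eta}
\mathcal D\eta_l=\eta_{l+1}+(m-l+1)\eta_l,\qquad\text{hence}\qquad e^{(m)}=\eta_m=\prod_{l=2}^{m+1}(\mathcal D-l)\,\eta_0 .
\end{equation}
Let $\zeta_k=\mathcal D^k\eta_0$ for $k<m$. By \eqref{e:eta}, the vectors $(\zeta_k)_{k<m}$ and $(\eta_l)_{l<m}$ are related by a constant unit triangular matrix, and $\max_k|\zeta_k|\le(m+2)^{m-1}\max_{l<m}|\eta_l|$. By \eqref{e:term}, $\sigma=r^m\zeta_{m-1}$. The absolute values of the coefficients of the monic polynomial in \eqref{e:eta} add up to $(m+2)!/2$. Therefore
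\begin{equation}\label{e:zeta}
r\dot\zeta_k=-\zeta_k+\zeta_{k+1}\quad(k<m-1),\qquad
|r\dot\zeta_{m-1}-e^{(m)}|\le\frac{(m+2)!}{2}\max_k|\zeta_k| .
\end{equation}

Take the Lyapunov candidate $Y=\max_{i,k}|\zeta_{k,i}|$, and let $Y_*=2(\rho-\Delta)/(m+2)!$. Then $\dot Y\le0$ almost everywhere on $\{Y\le Y_*\}$, as follows. Where $Y=0$, its derivative is zero almost everywhere. If $Y=\pm\zeta_{k,i}$ with $k<m-1$, use \eqref{e:max} and the first relation in \eqref{e:zeta}. Otherwise $Y=r^{-m}M^\pm>0$. Applying \eqref{e:max} to the follower given by Lemma \ref{l:ext} yields
\[
r\dot Y\le-(\rho-\Delta)+\tfrac12(m+2)!\,Y\le0 .
\]
Condition \eqref{e:small} gives $Y<Y_*$, so $Y$ is nonincreasing from that instant on. The $\eta_l$ with $l<m$ are then bounded, and $e_i^{(l)}=r^{m-l}\eta_{l,i}\to0$ as $t\to t_f$. If $Y=0$ at some instant, it remains zero.
\end{proof}

\subsection{One-Sided Reaching Under Switching Directed Graphs}
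The cycles have to bring arbitrary errors into the region \eqref{e:small}. For a cycle with slot length $\tau$ and a level $\ell\ge0$, put
\begin{equation}\label{e:par}
\mu=\kappa\tau^m,\qquad\omega=W\tau^m,\qquad\lambda_\ell=\frac{N}{\mu\,[1+(\ell/N)^{\beta-1}]} .
\end{equation}

\begin{lemma}\label{l:one}
Both $M^+$ and $M^-$ are nonincreasing on each slot. Let $I$ be an active half, let $M=M^+$ if $\chi=-1$ and $M=M^-$ if $\chi=1$, and let $M_0$ be the value of $M$ at the start of $I$. Then
\begin{align}
\int_IM\,d\theta&\lesssim\ell+\lambda_\ell(M_0+\omega)\qquad\text{for every }\ell\ge0,\label{e:int1}\\
\int_IM\,d\theta&\lesssim\lambda_0(N+\omega)\qquad\text{if }\beta>2.\label{e:int2}
\end{align}
The value of $M$ at the end of $I$ is at most $2\int_IM\,d\theta$.
\end{lemma}
\begin{proof}
Monotonicity follows from \eqref{e:max}, \eqref{e:zdot} and Lemma \ref{l:ext}. It implies the last assertion, because $I$ has length $1/2$.

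By symmetry let $\chi=-1$. Take $V=\sum_{i=1}^n\max\{\sigma_i,0\}$, so that $0\le V\le NM$. At an instant with $M>0$ and a rooted graph, choose a simple path from the leader to a maximizer. Let $j_0$ be its last node with $\sigma_{j_0}\le0$, and let $j_1,j_2,\dots$ be the later nodes. Adding the inequalities $G_{j_a}\ge\sigma_{j_a}-\sigma_{j_{a-1}}$ gives $\sum_{\sigma_i>0}G_i\ge M$. This sum has at most $N$ terms, and $\psi$ is convex and increasing with $\psi(0)=0$. By Jensen's inequality, $\sum_{\sigma_i>0}\psi(G_i)\ge N\psi(M/N)$, which is also true when $M=0$. From \eqref{e:zdot} and \eqref{e:acc}, almost everywhere on $I$,
\[
V'=\sum_{\sigma_i>0}\sigma_i'\le N\gamma_1\omega-\gamma_0\mu N\psi(M/N).
\]
Integration over any $[a,b]\subset \bar I$ gives
\begin{equation}\label{e:key}
\gamma_0\mu\int_a^b\psi(M/N)\,d\theta\le M(a)+\gamma_1\omega\,(b-a).
\end{equation}
Where $M\ge\ell$, one has $M\le\mu\lambda_\ell\,\psi(M/N)$. Together with \eqref{e:key}, this proves \eqref{e:int1}.

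For \eqref{e:int2}, split $I$ into $I_*=\{M\le N\}$ and $I_k=\{2^kN<M\le2^{k+1}N\}$, $k\ge0$. These sets are intervals because $M$ is monotone. On $I_*$ one has $M\le\mu\lambda_0\psi(M/N)$, and on $I_k$ one has $M\le2^{-k(\beta-1)}\mu\lambda_0\psi(M/N)$. Applying \eqref{e:key} on each interval and adding gives
\[
\int_IM\,d\theta\le\frac{\lambda_0}{\gamma_0}\Big(N+2N\sum_{k\ge0}2^{-k(\beta-2)}+\frac{\gamma_1\omega}{2}\Big).
\]
The series converges for $\beta>2$.
\end{proof}

\begin{theorem}\label{t:cycle}
No solution escapes to infinity during a cycle, and if all errors vanish at some instant, they vanish for the rest of the cycle. Let $E$ and $\hat E$ be the values of $\max_i\|\be_i\|_\tau$ at the start and at the end of the cycle. There is a constant $C\ge1$, depending only on $m$ and $\beta$, such that
\begin{align}
\hat E&\le C(\ell+\lambda_\ell E+\omega)\qquad\text{for every $\ell\ge0$ with $\lambda_\ell\le1$},\label{e:c1}\\
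\hat E&\le C(\lambda_0N+\omega)\qquad\text{if $\beta>2$ and $\lambda_0\le1$}.\label{e:c2}
\end{align}
\end{theorem}
\begin{proof}
Let $z_{l,i}$ be the coordinates \eqref{e:z} of $\be_i$, and let $Z=\max_{l,i}|z_{l,i}|$.

\emph{Step 1: a growth bound.} On the active half of slot $k$ or $m+k$, put $\Phi_l=L_l/|L_k|$. Then $|\Phi_l|+|\Phi_l'|\lesssim1$, and $z_{l,i}'=\Phi_l\sigma_i'$ by \eqref{e:zdot}. For $a\le b$ in this half, integration by parts gives
\begin{equation}\label{e:parts}
z_{l,i}(b)-z_{l,i}(a)=\Phi_l(b)\sigma_i(b)-\Phi_l(a)\sigma_i(a)-\int_a^b\Phi_l'\sigma_i\,d\theta .
\end{equation}
By Lemma \ref{l:one}, $|\sigma_i|\le Z(a)$ on $[a,b]$, so $Z(b)\lesssim Z(a)$. On an idle half, $|z_{l,i}'|\le\gamma_1\omega$ by \eqref{e:acc}. Hence no solution escapes, wherever in the cycle it starts. For a complete cycle, \eqref{e:equiv} gives $Z\lesssim E+\omega$ throughout.

If all errors vanish at some instant, then $M^\pm=0$ for the rest of that slot. By \eqref{e:zdot}, $e_i^{(m)}=0$ almost everywhere there, so the errors remain zero. The argument repeats in the later slots.

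Let $B$ denote the bracket in \eqref{e:c1} or in \eqref{e:c2}, according to the estimate being proved. Since $M_0\lesssim E+\omega$ and the relevant $\lambda$ is at most $1$, Lemma \ref{l:one} gives on every active half
\begin{equation}\label{e:B}
\int_IM\,d\theta\lesssim B,\qquad M(\text{end of }I)\lesssim B .
\end{equation}
Note also that $\omega\le B$.

\emph{Step 2: entering the cone.} In slot $k<m$ one has $\sigma_i=(-1)^kz_{k,i}$ and $\chi=1$ on the active half. By \eqref{e:B}, $-(-1)^kz_{k,i}\lesssim B$ at $\theta=k+\frac12$. On all of $[0,m)$ one has $\chi\ge0$, so $\tau^me_i^{(m)}\ge-\omega$ by \eqref{e:acc}. As $(-1)^kL_k>0$ there, $(-1)^kz_{k,i}'\ge-\gamma_1\omega$. Thus the later slots cannot undo the earlier ones, and at $\theta=m$
\begin{equation}\label{e:cone}
-(-1)^kz_{k,i}\lesssim B\qquad\text{for all $k$ and $i$}.
\end{equation}

\emph{Step 3: collapsing the cone.} It is shown by induction on $k=0,\dots,m$ that, at $\theta=m+k$ and for all $i$,
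\begin{equation}\label{e:ind}
|z_{l,i}|\lesssim B\quad(l<k),\qquad-(-1)^lz_{l,i}\lesssim B\quad(k\le l<m).
\end{equation}
The case $k=0$ is \eqref{e:cone}. Suppose that \eqref{e:ind} holds for some $k<m$, and consider slot $m+k$, where $\sigma_i=z_{k,i}$. If $k$ is even, then $M^-\lesssim B$ initially, and hence on the whole slot. Since $\chi=-1$, the estimate \eqref{e:B} applies to $M^+$. If $k$ is odd, the roles of $M^+$ and $M^-$ are exchanged. In both cases
\[
\int_I|\sigma_i|\,d\theta\lesssim B,\qquad|z_{k,i}(m+k+\tfrac12)|=|\sigma_i(m+k+\tfrac12)|\lesssim B .
\]
For $l\ne k$, apply \eqref{e:parts} with $a=m+k$ and $b=a+\frac12$. The value $\sigma_i(a)$ may be arbitrarily large, but its coefficient is $\Phi_l(m+k)=0$. Therefore $|z_{l,i}(b)-z_{l,i}(a)|\lesssim B$. The idle half changes each coordinate by at most $\gamma_1\omega$. This proves \eqref{e:ind} for $k+1$.

For $k=m$ one obtains $Z\lesssim B$, and \eqref{e:equiv} gives $\hat E\lesssim B$.
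\end{proof}

\subsection{Fixed-Time Distributed Consensus Tracking Control}
Fix a deadline $T>0$. With $C$ from Theorem \ref{t:cycle}, set
\begin{equation}\label{e:tune}
q=2^{-(\beta-1)/m},\qquad A=4Cq^{1-m},\qquad\tau=\frac{T}{8mJ},\qquad\kappa=\frac{AN}{\tau^m},
\end{equation}
where the integer $J\ge q/(1-q)$ satisfies
\begin{equation}\label{e:J}
\frac{4^{2-J}AN}{T}\Big(\frac{8mJ}{T}\Big)^{m-1}+\frac{AW}{mJ}<\varepsilon .
\end{equation}
If $J\ge\log_2N$, then $4^{-J}N\le2^{-J}$. Hence one may take $J=\max\{J_0,\lceil\log_2N\rceil\}$, with $J_0$ independent of $N$. This choice gives
\begin{equation}\label{e:gain}
\kappa=O(N\log^mN)\qquad\text{as $N\to\infty$, for fixed $m,\beta,T,\rho,\Delta,\bar g$.}
\end{equation}

The \emph{periodic generator} has period $T/2$. Each period consists of $J$ cycles with slot length $\tau$, which last $T/4$ in total, followed by a terminal stage with $r_0=T/4$.

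The \emph{prefixed generator} is defined as follows. Put $\tau_j=q^j\tau$ and $T_j=2m\sum_{l>j}\tau_l$ for $j\ge0$. For each $j\ge1$, the interval $[T_j,T_{j-1})$ carries one cycle with slot length $\tau_j$. The periodic generator starts at $T_0=Tq/[4J(1-q)]\le T/4$. Both generators are bounded by a constant depending only on $m$ and $T$.

\begin{theorem}\label{t:main}
Consider the system \eqref{e:sys} under Assumption \ref{a1}, with the protocol \eqref{e:u}, any $\rho>\Delta$, and the parameters \eqref{e:tune}, \eqref{e:J}.
\begin{enumerate}
\item[(a)] If $\beta>2$, the periodic generator achieves exact tracking with deadline $T$ from every initial time $t_0\ge0$.
\item[(b)] For every $\beta>1$, the prefixed generator achieves exact tracking with deadline $T$ from $t_0=0$.
\item[(c)] Let $\beta>1$, $X>0$ and $S=\max\{1,T\}^{m-1}$. Replace $N$ by $SX$ in \eqref{e:J} only, so that $J$ is independent of $N$ and $\kappa=O(N)$. Then the periodic generator achieves exact tracking with deadline $T$ from $t_0=0$ for all initial states with $\max_i\|\be_i(0)\|\le X$.
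\end{enumerate}
\end{theorem}
\begin{proof}
By Theorems \ref{t:term} and \ref{t:cycle}, solutions do not escape under the periodic generator, and zero error is invariant. Consider a complete period, and let $E_j$ be the value of $\max_i\|\be_i\|_\tau$ after $j$ of its cycles. Here $\omega=W\tau^m$ and $\lambda_0=1/A\le1/(4C)$. Estimate \eqref{e:c1} with $\ell=0$ gives
\begin{equation}\label{e:rec}
E_{j+1}\le\tfrac14E_j+C\omega .
\end{equation}
Suppose that
\begin{equation}\label{e:E1}
E_1\le A(N+\omega).
\end{equation}
Then $E_J\le4^{1-J}AN+2A\omega$. Since $\tau\le r_0=T/4$, at the start of the terminal stage
\[
r_0^{\,l-m}|e_i^{(l)}|\le r_0^{\,l-m}\tau^{-l}E_J\le\frac4T\,\tau^{1-m}E_J\le\frac{4^{2-J}AN}{T}\,\tau^{1-m}+\frac{AW}{mJ}<\varepsilon .
\]
By Theorem \ref{t:term}, the errors vanish at the end of the period, and therefore at all later times. It remains to verify \eqref{e:E1} in each case.

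(a) Estimate \eqref{e:c2} gives $E_1\le C(N/A+\omega)$, whatever the value of $E_0$. So \eqref{e:E1} holds in every complete period, and $[t_0,t_0+T]$ contains such a period.

(b) Put $X_j=2^jA(N+\omega)$. A solution is bounded near $t=0$, so
\begin{equation}\label{e:lev}
\max_i\|\be_i(T_j)\|_{\tau_j}\le X_j
\end{equation}
for all large $j$. Suppose that \eqref{e:lev} holds for some $j\ge1$. The solution continues through the cycle on $[T_j,T_{j-1})$. For this cycle, the parameters in \eqref{e:par} are $\kappa\tau_j^m=2^{-j(\beta-1)}AN$ and $W\tau_j^m\le\omega$. The level $\ell=2^jN$ therefore gives $\lambda_\ell\le1/A$. Using \eqref{e:c1} and $\|\cdot\|_{\tau_{j-1}}\le q^{1-m}\|\cdot\|_{\tau_j}$, one gets
\[
\max_i\|\be_i(T_{j-1})\|_{\tau_{j-1}}\le\frac A4\Big(2^jN+\frac{X_j}{A}+\omega\Big)\le\frac{X_j}{2}=X_{j-1}.
\]
By downward induction, $E_0\le X_0$ for the period starting at $T_0$. Now \eqref{e:rec} gives \eqref{e:E1}, and this period ends before $T$.

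(c) In the first period $E_0\le SX$, so \eqref{e:rec} gives $E_1\le A(SX+\omega)$. The computation following \eqref{e:E1} applies with $SX$ in place of $N$.
\end{proof}

\begin{remark}\label{r:nec}
The thresholds in $\rho>\Delta$ and $\beta>1$ cannot be lowered, for elementary reasons that already apply to one follower with $g_1=1$. If $\be_1=0$ on an interval, then $u_1=u_0-d_1$ there, so the input must be able to reach the magnitude $\Delta$ at zero measurement. Next, suppose that $u_0=d_1=0$ and $|u_1|\le\rho+K\|\be_1\|$ everywhere. Gronwall's inequality in reverse time shows that $\be_1(T)=0$ forces $\|\be_1(0)\|\le\rho T\exp((K+1)T)$. Thus a relay plus linear feedback with bounded gains, such as the sliding mode law of \cite[Theorem 1]{Chen}, cannot be exact at a fixed deadline for all initial states.
\end{remark}

\subsection{A Lower Bound on the Gain}
Given $m$, $T$ and $\rho\ge0$, define
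\begin{equation}\label{e:const}
S=\max\{1,T\}^{m-1},\qquad Q=\rho T+1,\qquad X=SQ+1,\qquad R=2[X+S(Q+1)] .
\end{equation}
Let $H:[0,T]\to\mathbb R^{p\times m}$ be measurable, with $\|H(t)\|\le1$ and $1\le p\le m$. A control scheme is said to have \emph{gain $K$ on $p$ channels} if, for some such $H$ fixed in advance, its inputs satisfy
\begin{equation}\label{e:env}
|u_i|\le\rho+Ky_i\quad\text{whenever}\quad y_i:=\max_{j\in\mathcal N_i(t)}\|H(t)(\bx_i-\bx_j)\|\le R .
\end{equation}
Nothing is required when $y_i>R$. The scheme may use memory, identifiers and communication, and it may be centralized. It only has to be causal: a solution on $[0,t]$ remains a solution if the graph signal is changed from time $t$ on.

\begin{lemma}\label{l:path}
Any collection of at most $n+1$ points in a cube of side $R$ in $\mathbb R^p$, where $n\ge1$, can be joined by a path of length at most $2^pRn^{1-1/p}$ in the maximum norm.
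\end{lemma}
\begin{proof}
Let $\nu=\lceil n^{1/p}\rceil\le2n^{1/p}$. Divide the cube into $\nu^p$ equal subcubes, numbered in a snake order so that consecutive ones share a face. Visit the points in the order of their subcubes. A step from subcube $a$ to subcube $b\ge a$ has length at most $(b-a+1)R/\nu$. There are at most $n$ steps, so the total is at most $(\nu^p+n)R/\nu\le(2^{p-1}+1)Rn^{1-1/p}$.
\end{proof}

\begin{theorem}\label{t:low}
Consider $n$ followers with $u_0=d_i=0$, $g_i=1$ and $\be_i(0)=[X,0,\dots,0]^T$, controlled by a causal scheme of gain $K\ge0$ on $p$ channels. Suppose that, for every graph signal that switches finitely often among spanning trees rooted at the leader, solutions exist, extend to $[0,T]$, and satisfy $e_i(T)=0$ for all $i$. Then
\begin{equation}\label{e:low}
K>\frac{n^{1/p}}{T\,(2^pR+2)} .
\end{equation}
\end{theorem}
\begin{proof}
Let $F_i(t)=\int_0^t|u_i|\,ds$. Taylor's formula gives $\|\be_i(t)-\be_i(0)\|\le SF_i(t)$ on $[0,T]$. Call follower $i$ \emph{slow} at time $t$ if $F_i(t)\le Q$. A slow follower has $e_i\ge1$, so no follower is slow at time $T$. Also, $F_i\le Q+1$ implies $\|\be_i\|\le R/2$.

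Put $U=\rho+KR$ and $\Lambda=2^pRn^{1-1/p}$. Choose a step function $\bar H$ with $\|\bar H\|\le1$ and $\int_0^T\|H-\bar H\|\,dt\le T/(nR)$. Choose a finite partition of $[0,T]$ into cells $[t_a,t_{a+1})$ on which $\bar H$ is constant, each of length at most $1/[2n(U+R)]$.

The graph signal and a solution are constructed cell by cell, which causality permits. Let $\mathcal S_a$ be the set of followers that are slow at $t_a$. The points $\bar H(t_a)\be_i(t_a)$, $i\in\mathcal S_a\cup\{0\}$, lie in a cube of side $R$. Join them by a path of length at most $\Lambda$, and direct its edges away from the leader. Give every other follower the leader as its only neighbor. Use this spanning tree on $[t_a,t_{a+1})$.

The only neighbor of a member of $\mathcal S_a$ lies in $\mathcal S_a\cup\{0\}$. As long as $F_i\le Q+1$ for all $i\in\mathcal S_a$, these followers have $y_i\le R$ and $|u_i|\le U$, and hence $F_i\le Q+\frac12$. By continuity this situation lasts for the whole cell. Consequently $\|\dot\be_i\|\le U+R$, and each of these states moves by at most $1/(2n)$ within the cell. It follows that
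\[
\sum_{i\in\mathcal S_a}y_i(t)\le\Lambda+1+nR\,\|H(t)-\bar H(t)\|,\qquad t_a\le t<t_{a+1}.
\]
Integrating and adding over the cells,
\begin{equation}\label{e:budget}
\sum_a\sum_{i\in\mathcal S_a}\int_{t_a}^{t_{a+1}}y_i\,dt\le T(\Lambda+2).
\end{equation}

For a given follower $i$, let $t_b$ be the first partition point at which it is not slow. Then $i\in\mathcal S_a$ for all $a<b$, and \eqref{e:env} gives
\[
\rho T+1<F_i(t_b)\le\rho T+K\int_0^{t_b}y_i\,dt .
\]
Adding over all $n$ followers and using \eqref{e:budget} yields $n<KT(\Lambda+2)$. This implies \eqref{e:low}.
\end{proof}

\begin{corollary}\label{c:opt}
Fix $m$, $T$, $\bar g$ and $\rho>\Delta$. Let $K^*(N)$ be the infimum of the gains on one channel of the causal schemes that achieve exact tracking with deadline $T$ from $t_0=0$. Let $K^*_{X'}(N)$ be the same infimum when the initial errors are restricted to $\max_i\|\be_i(0)\|\le X'$, for a fixed $X'\ge X$. Then, as $N\to\infty$,
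\[
K^*(N)=\Omega(N),\qquad K^*(N)=O(N\log^mN),\qquad K^*_{X'}(N)=\Theta(N).
\]
The upper bounds are attained by the static protocol \eqref{e:u}.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem \ref{t:low} with $p=1$ and $n=N$. Let $c_*$ be a bound on the sum of the absolute entries of $c(t)$, depending only on $m$ and $T$, and take $H=c^T/c_*$. Then $G_i\le c_*y_i$, so \eqref{e:u} satisfies \eqref{e:env} with $K=\kappa c_*[1+(c_*R)^{\beta-1}]$. Now use Theorem \ref{t:main} with $\beta=3$, and \eqref{e:gain}.
\end{proof}

\begin{corollary}\label{c:size}
Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing and let $T>0$. For all sufficiently large $N$, no causal scheme with $|u_i|\le\phi(\max_{j\in\mathcal N_i(t)}\|\bx_i-\bx_j\|)$ achieves exact tracking with deadline $T$ from $t_0=0$.
\end{corollary}
\begin{proof}
Take $\rho=\phi(1)$ in \eqref{e:const}. Then \eqref{e:env} holds with $p=m$, $H$ the identity and $K=\phi(R)$. For large $n$ this contradicts \eqref{e:low}.
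\end{proof}

\section{Illustrative examples}\label{s4}
\textbf{Example 1.} Consider double integrators, the case of \cite{Chen}, with $\beta=3$. Write $\tilde x=x_i-x_j$ and $\tilde v=\dot x_i-\dot x_j$. Here $L_0=3-\theta$, $L_1=\theta-2$ and $\varepsilon=(\rho-\Delta)/48$, and the generator reads
\[
\begin{array}{l|l|c}
 & \sigma_i-\sigma_j & \chi\text{ (active half)}\\\hline
\text{slot }0 & \tilde x+(3-\theta)\tau\tilde v & 1\\
\text{slot }1 & \tilde x+(2-\theta)\tau\tilde v & 1\\
\text{slot }2 & \tilde x+(3-\theta)\tau\tilde v & -1\\
\text{slot }3 & -\tilde x+(\theta-2)\tau\tilde v & 1\\
\text{terminal stage} & 3\tilde x+(t_f-t)\tilde v & 0
\end{array}
\]
Up to the remainders in Theorem \ref{t:cycle}, the cycle acts as follows. Slots 0 and 1 make the position errors predicted for $\theta=3$ and $\theta=2$ nonnegative. Slot 2 lowers the first prediction to zero. Every follower therefore reaches the leader at $\theta=3$ with a nonpositive relative velocity, which slot 3 removes. The gain is $O(N\log^2N)$.

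\textbf{Example 2.} Let $m=2$, $T=1$ and $\rho=2$, so that $X=4$ and $R=16$. Consider any law $u_i=-2\sgn(s_i)-k(t)s_i$, where $s_i=\sum_{j\in\mathcal N_i(t)}[c_1(t)\tilde x+c_2(t)\tilde v]$ and $|c_1|+|c_2|\le1$. Suppose that it brings $n$ followers, initially at rest at position $4$, to a leader resting at the origin by $t=1$, on all leader-rooted switching graphs. The proof of Theorem \ref{t:low} uses only trees, on which this law satisfies \eqref{e:env} with $K=\sup_t|k(t)|$. Hence $\sup_t|k(t)|>n/34$, however the functions of time are shaped.

\section{Conclusions}\label{s5}
Exact fixed-time consensus tracking has been obtained for disturbed integrator chains on arbitrarily switching leader-rooted digraphs. The protocol is static, has a bounded generator, and needs only relative states, a common clock and a size bound $N$. Its gain is $O(N\log^mN)$, while order $N$ is necessary on one channel and order $N^{1/m}$ is necessary with full relative states. The logarithmic gap for unbounded initial errors and the optimal order on several channels remain open. The constant $C$ has not been optimized, and no simulations are reported. Measurement noise, clock mismatch, input saturation and the average tracking problem of \cite{Chen} are not covered.

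\begin{thebibliography}{99}
\bibitem{Chen} Q. Chen, Y. Zhao, G. Wen, G. Shi, and X. Yu, ``Fixed-time cooperative tracking control for double-integrator multi-agent systems: A time-based generator approach,'' arXiv:2009.01490, 2020.
\bibitem{Polyakov} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 8, pp. 2106--2110, 2012.
\bibitem{Gomez} D. G\'omez-Guti\'errez, C. R. V\'azquez, S. \v{C}elikovsk\'y, J. D. S\'anchez-Torres, and J. Ruiz Le\'on, ``On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs,'' arXiv:1811.00111, 2018.
\bibitem{AldanaDyn} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Jim\'enez-Rodr\'iguez, J. D. S\'anchez-Torres, and A. G. Loukianov, ``On predefined-time consensus protocols for dynamic networks,'' arXiv:1910.08450, 2019.
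\bibitem{Zuo15} Z. Zuo, ``Nonsingular fixed-time consensus tracking for second-order multi-agent networks,'' \emph{Automatica}, vol. 54, pp. 305--309, 2015.
\bibitem{Fu} J. Fu and J. Wang, ``Fixed-time coordinated tracking for second-order multi-agent systems with bounded input uncertainties,'' \emph{Syst. Control Lett.}, vol. 93, pp. 1--12, 2016.
\bibitem{Zuo20} Z. Zuo, M. Defoort, B. Tian, and Z. Ding, ``Distributed consensus observer for multiagent systems with high-order integrator dynamics,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 4, 2020.
\bibitem{AldanaLeader} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Usai, and H. Haimovich, ``Exact leader estimation: A new approach for distributed differentiation,'' arXiv:2502.09529, 2025.
\bibitem{CaoDoS} W. Cao, L. Liu, D. Zhang, and G. Feng, ``Distributed resilient fixed-time control for cooperative output regulation of MASs over directed graphs under DoS attacks,'' arXiv:2604.13394, 2026.
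\bibitem{Song} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, pp. 243--251, 2017.
\bibitem{Wang} Y. Wang and Y. Song, ``Leader-following control of high-order multi-agent systems under directed graphs: Pre-specified finite time approach,'' \emph{Automatica}, vol. 87, pp. 113--120, 2018.
\bibitem{Liu} Y. Liu, Y. Zhao, W. Ren, and G. Chen, ``Fixed-time consensus of multiple double-integrator systems under directed topologies: A motion-planning approach,'' arXiv:1605.09509, 2016.
\bibitem{Orlov} Y. Orlov, ``Time space deformation approach to prescribed-time stabilization: Synergy of time-varying and non-Lipschitz feedback designs,'' \emph{Automatica}, vol. 144, 110485, 2022.
\bibitem{DingPDF} Y. Ding, B. Zhou, K.-K. Zhang, and W. Michiels, ``Strong prescribed-time stabilization of uncertain nonlinear systems by periodic delayed feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 69, no. 6, pp. 4072--4079, 2024.
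\bibitem{DingSHM} Y. Ding and B. Zhou, ``Exact prescribed-time control based on simple harmonic motion: Stability analysis and nonsingular sliding mode stabilization,'' arXiv:2608.01952, 2026.
\bibitem{AldanaMod} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, R. Arag\"u\'es, and C. Sag\"u\'es, ``Dynamic consensus with prescribed convergence time for multi-leader formation tracking,'' arXiv:2206.11608, 2022.
\bibitem{Ning} B. Ning, Q.-L. Han, and Z. Zuo, ``Practical fixed-time consensus for integrator-type multi-agent systems: A time base generator approach,'' \emph{Automatica}, vol. 105, pp. 406--414, 2019.
\bibitem{Cortes06} J. Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol. 42, no. 11, pp. 1993--2000, 2006.
\bibitem{Frances} M. Franceschelli, A. Pisano, A. Giua, and E. Usai, ``Finite-time consensus with disturbance rejection by discontinuous local interactions in directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 4, pp. 1133--1138, 2015.
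\bibitem{Usevitch} J. Usevitch and D. Panagou, ``Resilient finite time consensus: A discontinuous systems perspective,'' arXiv:2002.00040, 2020.
\bibitem{CaoRen} Y. Cao and W. Ren, ``Distributed coordinated tracking with reduced interaction via a variable structure approach,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 1, pp. 33--48, 2012.
\bibitem{Cortes08} J. Cort\'es, ``Distributed algorithms for reaching consensus on general functions,'' \emph{Automatica}, vol. 44, no. 3, pp. 726--737, 2008.
\bibitem{Few} L. Few, ``The shortest path and the shortest road through $n$ points,'' \emph{Mathematika}, vol. 2, pp. 141--144, 1955.
\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.
\end{thebibliography}
\end{document}
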